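\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,xspace,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\CC}{\ensuremath{\mathsf{CLIQUE}}\xspace}
\newcommand{\GC}{\ensuremath{\mathsf{GlobalCongestion}}\xspace}
\newcommand{\dilation}{\ensuremath{\mathsf{dilation}}\xspace}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{maintheorem}{Theorem \ref{thm:main}}

\title{A Short Proof of Deterministic Scheduling for\\ Memory-Efficient Jobs in the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Censor-Hillel, Maus, and Polosukhin showed that $t=\poly n$ jobs can be scheduled deterministically in the \CC model in $O(\GC+\lceil Mt/n\rceil\cdot\dilation)$ rounds, provided that the jobs are $M$-memory efficient. This means that the state of each node fits in $M\log n$ bits and reveals how many messages the node sends and receives in the current round.

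We give a short proof of this theorem, with the same hypotheses and the same bound. Each node gets a single weight, and one prefix sum assigns all nodes of all jobs to machines, however heavy the traffic is. The only outside tool is Lenzen's routing theorem, which the original proof also uses. An appendix proves the required routing bound from first principles, so that no black box remains.
\end{abstract}

\section{Introduction}

A parallel system often has many jobs to run, few of which use all of its bandwidth. A scheduler should let these jobs share the network without being told in advance how they will communicate.

Leighton, Maggs, and Rao \cite{LMR94} proved that packets with prescribed paths can always be delivered in $O(\mathsf{congestion}+\dilation)$ steps. Ghaffari \cite{Gha15} extended the question to general protocols in the $\mathsf{CONGEST}$ model. Censor-Hillel, Maus, and Polosukhin \cite{CMP21} then studied it in the \CC model \cite{LPPP05}, where all pairs of $n$ machines are linked. Each job consists of $n$ \emph{nodes}, one per machine, and the difficulty is that the busy nodes of many jobs may sit on the same machine. The deterministic scheduler of \cite{CMP21} relieves such a machine by moving the states of its nodes elsewhere, anew in every round. Most of their proof is spent on deciding where the states should go. We show that a single formula suffices.

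\subsection{Our Contributions}

We reprove the following theorem. Here \dilation is the running time of the longest job, and \GC is the total number of messages divided by $n^2$. A job is $M$-memory efficient if each node's state fits in $M\log n$ bits and determines its message counts in the current round (Definition~\ref{def:memory}).

\begin{maintheorem}[\cite{CMP21}]
Any $t=\poly n$ jobs, each $M$-memory efficient, can be scheduled deterministically in the \CC model within $O(\GC+\lceil Mt/n\rceil\cdot\dilation)$ rounds.
\end{maintheorem}

\paragraph{The original proof.}
The proof in \cite{CMP21} has two levels. It first treats a round with at most $2n^2$ messages. Each machine splits its nodes into buckets of $O(n)$ messages, using a lemma that partitions two sequences simultaneously \cite[Lemma 7]{CDKL19}. The buckets are then counted, numbered, and handed out five to a machine. A heavier round is reduced to this case by splitting the jobs into chunks. Each chunk boundary is located by a recursive distributed $n$-ary search, and the first algorithm is run once per chunk.

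\paragraph{One weight, one prefix sum.}
We give each node the weight
\[
M+(\text{messages it sends})+(\text{messages it receives}),
\]
list the nodes machine by machine, and cut the list at the multiples of a $1/n$ fraction of the total weight. The $k$-th machine simulates the $k$-th piece. Three observations make this enough.
\begin{itemize}
\item The target bound is a sum of memory and communication costs, so only their sum has to be balanced. This removes the simultaneous partition.
\item The pieces grow with the traffic, so there are never more than $n$ of them and each machine can announce its own. This removes the buckets, the chunks, and the distinction between light and heavy rounds.
\item The nodes of each machine are consecutive in the list, so one broadcast gives each machine the prefix sums of its nodes. This removes the distributed search.
\end{itemize}
One round of all jobs together now takes three rounds of direct communication and three calls to routing. Its entire analysis is Lemma~\ref{lem:round}.

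\subsection{Related Work}

The closest work is \cite{CMP21}, and we know of no other proof of Theorem~\ref{thm:main}. We keep its framework: stop every node just before it sends, move its state according to a globally known assignment, and bring the new state back. We use none of its lemmas. That paper also gives two randomized schedulers under different hypotheses, which we do not treat.

Cutting a weighted list by prefix sums is a textbook load-balancing method \cite[Chapter 14]{SMDD19}, and the resulting bound of average load plus maximum weight also appears in \cite[Lemma 6]{CDKL19}. Behnezhad, Derakhshan, and Hajiaghayi \cite{BDH18} assign simulated nodes to machines according to their degrees, in a static setting. Our contribution is the choice of weight and order under which one such cut replaces both levels of the construction in \cite{CMP21}.

Constant-round deterministic routing is due to Lenzen \cite{Len13}. The sources of the ideas in our direct proof of it are given in Appendix~\ref{app:routing}.

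\section{Preliminaries}

The model and the problem are those of \cite{CMP21}. We write $[n]=\{0,\dots,n-1\}$.

\paragraph{The \CC Model.}
There are $n\ge2$ machines $p_0,\dots,p_{n-1}$, with unrestricted local memory and computation. In a synchronous round, each machine may send one \emph{message} of $O(\log n)$ bits to each machine, itself included.

\paragraph{Routing in the \CC Model.}
A set of messages has \emph{load at most $X$} if every machine is the source of at most $X$ of them and the destination of at most $X$ of them. A message and its destination are initially known only to its source. Lenzen's theorem states that messages of load at most $n$ can be delivered deterministically in $O(1)$ rounds \cite[Theorem 3.7 and the remark after Problem 3.1]{Len13}. We use its standard extension to larger loads.

\begin{claim}[Routing]\label{clm:routing}
Given a globally known positive integer $X\le\poly n$, messages of load at most $X$ can be delivered deterministically in $O(\lceil X/n\rceil)$ rounds.
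\end{claim}

\begin{proof}
Let $K=\lceil X/n\rceil$. For each source and destination, write the number of messages between them as $aK+b$ with $0\le b<K$. Send $b$ of them directly, which takes fewer than $K$ rounds for all pairs at once, and put $a$ of them into each of $K$ batches. Each batch has load at most $X/K\le n$, so Lenzen's theorem delivers it in $O(1)$ rounds.
\end{proof}

Appendix~\ref{app:routing} gives an alternative proof that does not invoke Lenzen's theorem.

\paragraph{Protocols and Jobs.}
A \emph{job} is an $n$-node \CC protocol together with an input. In each round $r=0,1,\dots$, a node performs a \emph{Receiving Step}, a \emph{Computation Step}, and a \emph{Sending Step}. It reads its input only in its first Receiving Step, and in its last Sending Step it writes its output instead of sending messages. The messages of round $r$ are delivered at the end of that round and read in the next one. They count as both sent and received in round $r$.

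\paragraph{The Scheduling Problem.}
There are $t$ jobs, whose protocols are known to all machines. Job $j\in[t]$ has nodes $v_{i,j}$ for $i\in[n]$, and we call $p_i$ the \emph{home} of $v_{i,j}$. Each node's input is given to its home. An algorithm \emph{schedules} the jobs if each node's output is written by its home. For a randomized job, the outputs must be distributed as when the job runs alone; a deterministic scheduler uses no coins other than those of the jobs.

\paragraph{Notations.}
The \emph{state} $S^r(v)$ is the local memory of node $v$ after the Computation Step of round $r$. The state from which $v$ writes its output is called \emph{final}. A node in a final state keeps it and idles in all later rounds. Let $m^r$ be the number of messages that all jobs together send in round $r$. Let $d^r(v)$ be the number of messages that $v$ sends in round $r$ plus the number that it receives. Then
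\begin{equation}\label{eq:degrees}
d^r(v)\le 2n \qquad\text{and}\qquad \sum_v d^r(v)=2m^r .
\end{equation}

\paragraph{Congestion parameters.}
The \dilation is the largest number of rounds taken by a job, and $\GC=\sum_r m^r/n^2$. The machines are given neither value.

\section{Deterministic Scheduling}

We now prove the scheduling theorem.

\begin{theorem}[\cite{CMP21}]\label{thm:main}
Any $t=\poly n$ jobs, each $M$-memory efficient, can be scheduled deterministically in the \CC model within $O(\GC+\lceil Mt/n\rceil\cdot\dilation)$ rounds.
\end{theorem}

\begin{definition}[$M$-memory efficient job \cite{CMP21}]\label{def:memory}
Let $M>0$ be a given, globally known value. A job is \emph{$M$-memory efficient} if, for every node $v$ and round $r$, the state $S^r(v)$ has an encoding of $M\log n$ bits, from which one can compute how many messages $v$ sends and how many it receives in round $r$.
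\end{definition}

The following lemma advances all jobs by one round. It places no restriction on $m^r$.

\begin{lemma}[Advancing all jobs by one round]\label{lem:round}
Consider $t=\poly n$ jobs that are $M$-memory efficient with $M\le n$, and suppose that the home of every node $v$ holds $S^r(v)$. There is a deterministic algorithm that takes $O(1+Mt/n+m^r/n^2)$ rounds, after which the home of every node $v$ holds $S^{r+1}(v)$.
\end{lemma}

\begin{proof}
\textbf{The Algorithm.}
Order the $nt$ nodes $v_{i,j}$ lexicographically by their names $(i,j)$, and define
\[
w(v)=M+d^r(v),\qquad L=\frac1n\sum_v w(v)=Mt+\frac{2m^r}{n},
\]
\[
P(v)=\sum_{u<v}w(u),\qquad \varphi(v)=\left\lfloor \frac{P(v)}{L}\right\rfloor .
\]
The intervals $I(v)=[P(v),P(v)+w(v))$ are nonempty and partition $[0,nL)$. Hence $\varphi$ is a nondecreasing map into $[n]$. We call $p_{\varphi(v)}$ the \emph{host} of $v$. The machines run Algorithm~\ref{alg:round}, routing by Claim~\ref{clm:routing} with $X=\lceil L\rceil+4n$.

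\begin{algorithm}[H]
\caption{Advancing all jobs from round $r$ to round $r+1$.}\label{alg:round}
\begin{algorithmic}[1]
\State Each $p_i$ broadcasts $D_i=\sum_{j}d^r(v_{i,j})$, and then computes $L$ and the hosts of its own nodes.
\State Each $p_i$ sends to each $p_k$ the name of its first node with host $p_k$, if any. Each $p_k$ broadcasts the smallest name it received, if any.
\State Route every state $S^r(v)$ from the home of $v$ to its host.
\State The hosts run the Sending Step of round $r$, route each message to the host of its recipient, and run the Receiving and Computation Steps of round $r+1$.
\State Route every state $S^{r+1}(v)$ from the host of $v$ to its home.
\end{algorithmic}
\end{algorithm}

In Line 4, each message is tagged with the names of its sender and recipient. In Lines 3 and 5, if $c$ states go from one machine to another, they are concatenated in node order and sent as $\lceil cM\rceil$ numbered messages. Since $t=\poly n$ and $M\le n$, the names, the serial numbers, and the values $D_i\le 2nt$ all have $O(\log n)$ bits.

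\medskip\noindent\textbf{Correctness.}
By Definition~\ref{def:memory}, each machine can compute $d^r$, and thus $w$, on its own nodes. The nodes with home $p_i$ have total weight $Mt+D_i$. So after the broadcast in Line 1, each $p_i$ knows $L$ and $P(v_{i,0})=\sum_{i'<i}(Mt+D_{i'})$, which gives it $P$ and $\varphi$ on all of its own nodes.

In Line 2, every machine that hosts a node announces the first node it hosts. As $\varphi$ is nondecreasing, these announcements determine $\varphi$. From then on, every machine knows where to send each state and each message, and whose states it is receiving. The host of $v$ therefore gets $S^r(v)$ and exactly the messages sent to $v$ in round $r$. It computes $S^{r+1}(v)$ as $v$ would, and Line 5 brings this state home.

\medskip\noindent\textbf{Round Complexity.}
Lines 1 and 2 take three rounds. The intervals $I(v)$ of the nodes hosted by $p_k$ are disjoint, start in $[kL,(k+1)L)$, and by \eqref{eq:degrees} have length at most $M+2n\le3n$. Therefore
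\begin{equation}\label{eq:load}
\sum_{v:\,\varphi(v)=k}\bigl(M+d^r(v)\bigr)\le L+3n .
\end{equation}
The terms $d^r(v)$ in \eqref{eq:load} show that Line 4 has load at most $X$. The terms $M$ show that the states at any host have total size at most $L+3n$, in units of $\log n$ bits. The states at any home have total size $Mt\le L$. Rounding up adds at most $n$ messages per machine, so Lines 3 and 5 also have load at most $X$. By Claim~\ref{clm:routing}, each of the three routing calls takes $O(1+L/n)=O(1+Mt/n+m^r/n^2)$ rounds.
\end{proof}

The theorem follows by summing over the rounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $M>n$, run the jobs one after another, with one extra bit per link and round to detect when a job has ended. This takes $O(t\cdot\dilation)$ rounds, which suffices because $t\le Mt/n$.

Now let $M\le n$. Each machine computes the states $S^0(v)$ of its own nodes from their inputs. For $r=0,1,\dots$, each machine broadcasts whether all of its nodes are in final states. If this holds at every machine, the homes write the outputs and stop. Otherwise the machines apply Lemma~\ref{lem:round}. Every step of every node is executed exactly once, on the correct memory and incoming messages, and with fresh coins if the job is randomized. Hence the outputs, or their distributions, are as required.

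\medskip\noindent\textbf{Round Complexity.}
All states are final by round $\dilation-1$, so the total number of rounds is
\[
\sum_{r\in[\dilation]}O\!\left(1+\frac{Mt}{n}+\frac{m^r}{n^2}\right)
=O\bigl(\GC+\lceil Mt/n\rceil\cdot\dilation\bigr).\qedhere
\]
\end{proof}

\section{Discussion}

The proof of Lemma~\ref{lem:round} needs no bound on the communication pattern other than \eqref{eq:degrees}. It therefore also covers memory-efficient jobs in which a node sends and receives up to $n$ messages per round with no limit per link, as in the pointer jumping application of \cite{CMP21}.

The jobs also need not share one memory bound. If job $j$ is $M_j$-memory efficient for a globally known $M_j\le n$, give its nodes the weights $M_j+d^r(v)$. The same proof then yields Theorem~\ref{thm:main} with $\sum_j M_j$ in place of $Mt$.

\appendix

\section{Routing from First Principles}\label{app:routing}

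This appendix proves Claim~\ref{clm:routing} directly. A reader who accepts Lenzen's theorem does not need it.

Claim~\ref{clm:groups} below follows Lenzen \cite[Corollaries 3.3 and 3.4]{Len13}, who builds on \cite{DLP12} and notes that a greedy coloring suffices. We replace his coordinated balancing between groups by a round-robin deal of sorted messages. Such deals are familiar from Columnsort \cite{Lei85} and from $h$-relation routing \cite{BHJ96}, and sorting before moving along rows and columns is a classical way to route on meshes \cite{Kun88}.

We may assume that $n=q^2$ for an integer $q$. Otherwise, simulate $\lceil\sqrt n\rceil^2\le4n$ machines, at most four on each real one, with a slowdown of at most $16$. Arrange the machines in a $q\times q$ grid, with $p_k$ in row $k\bmod q$ and column $\lfloor k/q\rfloor$.

\begin{claim}[Routing within rows or columns]\label{clm:groups}
Given a globally known positive integer $Y\le\poly n$, messages of load at most $Y$, each with its source and destination in a common row, can be delivered deterministically in $O(\lceil Y/n\rceil)$ rounds. The same holds for columns.
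\end{claim}

\begin{proof}
We treat rows; columns are symmetric. For all $x,y\in[q]$, the $x$-th machine of each row tells the machine at grid position $(x,y)$ how many messages it has for the $y$-th machine of its row. The machine at $(x,y)$ forwards this number to that whole row. Each of these two rounds puts at most one number on a link. Afterwards, every machine knows all message counts within its row.

From these counts, the machines of a row all compute the same greedy coloring of the row's messages, in which messages with a common source or a common destination get different colors. A message conflicts with at most $2Y-2$ others, so the colors in $[2Y]$ suffice. Send each message of color $c$ to $p_{c\bmod n}$, and from there to its destination. The messages of one source have distinct colors, so in the first hop a link carries at most $\lceil2Y/n\rceil$ messages. The messages of one destination also have distinct colors, so the same bound holds in the second hop.
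\end{proof}

\begin{proof}[Direct proof of Claim~\ref{clm:routing}]
\textbf{The Algorithm.}
\begin{enumerate}
\item Each machine sorts its messages by the column of their destination, and sends the $x$-th one directly to $p_{x\bmod n}$.
\item Each message is routed within its current row to the column of its destination.
\item Each message is routed within that column to its destination.
\end{enumerate}

\noindent\textbf{Round Complexity.}
Step 1 takes $\lceil X/n\rceil$ rounds and leaves at most $n\lceil X/n\rceil\le X+n$ messages at each machine. It places the $x$-th message of every source in row $x\bmod q$. Let $c_{i,b}$ be the number of messages that $p_i$ initially has for column $b$. These are consecutive in its sorted list, so each row gets at most $c_{i,b}/q+1$ of them. Column $b$ is the destination of at most $qX$ messages in total. Hence, in Step 2, each machine of column $b$ receives at most
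\[
\sum_{i\in[n]}\left(\frac{c_{i,b}}{q}+1\right)\le X+n
\]
messages. Steps 2 and 3 thus both have load at most $X+n$, and Claim~\ref{clm:groups} performs each of them in $O(\lceil X/n\rceil)$ rounds.
\end{proof}

\end{document}
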